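\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\title[Randomization in red-and-black]{Sharp bounds for randomization in the subfair two-person red-and-black game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{abstract}
We study the subfair two-person red-and-black game with total capital $M$ and a win probability which depends on both stakes. Fechner obtained an equilibrium in pure strategies from two functional inequalities, one of them of Sincov type. We determine how much randomization may be needed without them. A player may randomize over at most $k$ stakes after each history, and his loss is averaged over the initial fortune. For monotone win probabilities the worst-case loss of either player tends to $0$ if $k/M^{1/3}\to\infty$, and to the largest possible value $1/2$ if $k/M^{1/3}\to0$. Without monotonicity the thresholds are $\sqrt M$ for the first player and $\sqrt{M\ln M}$ for the second. All the lower bounds come from solutions of the Sincov-type inequality. In contrast, for monotone subfair win probabilities the other inequality alone makes the average loss of bold play tend to zero.
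\end{abstract}

\maketitle

\section{Introduction}

Red-and-black is the basic example in the gambling theory of L.E. Dubins and L.J. Savage \cite{DS}. A two-person version was introduced by P. Secchi \cite{S}, and L. Pontiggia \cite{P} let the odds depend on the stakes. M.-R. Chen and S.-R. Hsiau \cite{ChH} and M.-R. Chen \cite{Ch} treated functions of the ratio of the stakes. W. Fechner \cite{F} admitted an arbitrary function of two variables; for more players see W. Fechner and M. S\l omian \cite{FS}. The papers on bet-dependent odds give conditions under which certain pure strategies form a Nash equilibrium. We know of no earlier estimate of the randomization required when such conditions fail.

\medskip

Two players share $M$ units of money, and each wants all of it. At every stage they simultaneously stake positive integers $a$ and $b$ which they can afford. Player I gains $b$ with probability $P(a,b)$ and otherwise loses $a$. Put $\f(a)=P(a,1)$. The two inequalities of \cite{F}, the first one slightly rearranged, are
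\begin{align}
1-\f(x+y)&\le(1-\f(x))(1-\f(y)),\label{I}\\
P(x,a)P(x+a,b)&\le P(x,a+b).\label{Sin}
\end{align}
The second is a form of Sincov's inequality. If both hold and $\f$ is nondecreasing, then bold play of player I (staking everything) and timid play of player II (staking one unit) form an equilibrium \cite[Corollary 1]{F}.

We ask how far this can be extended within subfair games, even if approximate optimality is accepted and each player may randomize over several stakes. We measure the loss of a player on average over the initial fortune. The order $\Theta$ of the number of stakes which is sufficient for a small loss, and necessary in the worst case, turns out to be as follows.
\begin{equation}\label{table}
\begin{array}{l|cc}
 &\text{player I}&\text{player II}\\ \hline
P\text{ subfair and monotone}&\Theta=M^{1/3}&\Theta=M^{1/3}\\
P\text{ subfair}&\Theta=\sqrt M&\Theta=\sqrt{M\ln M}
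\end{array}
\end{equation}
Imposing \eqref{Sin} changes none of the four entries. With $o(\Theta)$ stakes, player I may be almost surely ruined in a game which is nearly fair under optimal play. On the other hand, imposing \eqref{I} reduces the first row to one stake for player I and at most two for player II. Thus the two inequalities have very different strength.

For a single matrix game with $M$ actions and payoffs in $[0,1]$, I. Alth\"ofer \cite{A} and R.J. Lipton and N.E. Young \cite{LY} showed that $O(\e^{-2}\ln M)$ actions suffice for $\e$-optimal play. In our game the errors accumulate over many stages, so we need estimates relative to the progress made in each stage. We borrow several tools. Supports are reduced by repeated use of the partial colouring theorem of S. Lovett and R. Meka \cite{LM}, a scheme used for graphs by V. Reis and T. Rothvoss \cite{RR}. The ratios estimated in Proposition \ref{light} are sensitivities in the sense of M. Langberg and L.J. Schulman \cite{LS}. Proposition \ref{reg} adapts the sup-convolution from the theory of viscosity solutions \cite{CIL}, and our approximation of $1/(a+b)$ is the usual one from multipole methods.

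\medskip

Section 2 contains the model and the main theorems. Section 3 supplies the inequalities behind the upper bounds. The examples which prove the lower bounds are in Section 4.

We write $\N$ for the positive integers and $t^+=\max\{t,0\}$. Constants in the $O$-notation are absolute.

\section{The game}

Fix $M\ge2$ and let $S=\{0,\dots,M\}$. The state $x\in S$ is the fortune of player I. If $0<x<M$, the admissible stakes are $1\le a\le x$ and $1\le b\le M-x$. The next state is $x+b$ with probability $P(a,b)$ and $x-a$ otherwise. Player I wins at $M$, and player II wins at $0$. Zero stakes never occur, so we require \eqref{I} and \eqref{Sin} for all positive arguments for which they make sense.

The expected loss of player I in one stage is
$$g(a,b)=a-(a+b)P(a,b).$$
\emph{We always assume that $P$ is subfair}, that is, $g(a,b)\ge0$ whenever $a+b\le M$. We call $P$ \emph{monotone} if it is nondecreasing in $a$ and nonincreasing in $b$.

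A \emph{mixed action} is a probability distribution on the admissible stakes. It is \emph{$k$-sparse} if it has at most $k$ atoms. A \emph{strategy} assigns a mixed action to every finite history of states and stakes. It is $k$-sparse if all these actions are, and \emph{stationary} if they depend only on the current state. Thus $k$ bounds the number of stakes which the opponent cannot rule out.

Let $u_x(\sigma,\tau)$ be the probability that player I wins from $x$ when the players use $\sigma$ and $\tau$. Put
$$\lV_k(x)=\sup_{\sigma\ k\text{-sparse}}\ \inf_\tau u_x(\sigma,\tau),\qquad
\uV_k(x)=\inf_{\tau\ k\text{-sparse}}\ \sup_\sigma u_x(\sigma,\tau).$$
For $f\colon S\to\R$ and $0<x<M$ let
$$\Delta_xf(a,b)=P(a,b)f(x+b)+(1-P(a,b))f(x-a)-f(x).$$
We extend $\Delta_xf$ bilinearly to nonnegative weight vectors on the stakes, in particular to mixed actions. We start with the standard verification principle (cf. \cite{MS}).

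\begin{prop}\label{ver}
Let $f\colon S\to\R$. The conditions on actions below are required at every state $0<x<M$.

{\rm(i)} Assume $f(0)\le0$ and $f(M)\le1$. If some $k$-sparse $\mu$ satisfies $\Delta_xf(\mu,b)\ge0$ for all $b$, then $\lV_k\ge f$. If for every $k$-sparse $\nu$ there is $\mu$ with $\Delta_xf(\mu,\nu)\ge0$, then $\uV_k\ge f$.

{\rm(ii)} Assume $f(0)\ge0$ and $f(M)\ge1$. If some $k$-sparse $\nu$ satisfies $\Delta_xf(a,\nu)\le0$ for all $a$, then $\uV_k\le f$. If for every $k$-sparse $\mu$ there is $\nu$ with $\Delta_xf(\mu,\nu)\le0$, then $\lV_k\le f$.
\end{prop}
\begin{proof}
Player I loses each stage with probability at least $1/M$, and $M$ consecutive losses ruin him. Hence the game ends almost surely. In the first assertion of each part, use the given actions as a stationary strategy. In the second, fix a $k$-sparse strategy of the opponent and use the given reply after each history. Then $f$, evaluated along the play, is a bounded submartingale in (i) and a bounded supermartingale in (ii). Optional stopping finishes the proof.
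\end{proof}

By Brouwer's theorem there is $V\colon S\to[0,1]$ with $V(0)=0$ and $V(M)=1$ such that every matrix game $\Delta_xV$ has value zero. Proposition \ref{ver} gives $V=\lV_M=\uV_M$, so $V$ is the value of the game, as in L.S. Shapley \cite{Sh}. By subfairness,
\begin{equation}\label{chain}
0\le\lV_k(x)\le V(x)\le\uV_k(x)\le x/M.
\end{equation}
The \emph{average losses} of the two players are
$$\ell_{\rm I}(P,k)=\frac1M\sum_{x\in S}\big(V(x)-\lV_k(x)\big),\qquad
\ell_{\rm II}(P,k)=\frac1M\sum_{x\in S}\big(\uV_k(x)-V(x)\big).$$
By \eqref{chain} both are smaller than $1/2$.

\medskip

We will absorb errors by means of the function
$$\Phi(x)=(1-x/M)^2+(1-x/M),$$
which decreases from $2$ to $0$. With $z=M-x$, the expected increments of $z$ and $z^2$ are $g(a,b)$ and $ab+(2z+a-b)g(a,b)$. Since $b\le z$, we get
\begin{equation}\label{Phi}
\Delta_x\Phi(a,b)\ge\frac{ab+Mg(a,b)}{M^2}.
\end{equation}

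The value may have jumps, so we also need a regularization. Fix $\e\in(0,1)$ and put $\lambda=1/(\e M)$. For $f\colon S\to[0,1]$ with $f(0)=0$ and $f(M)=1$ define
\begin{align*}
f_*(x)&=\max\Big\{0,\ \max_{y\in S}\big[f(y)-(1-\lambda(x-y))^+\big]\Big\},\\
f^*(x)&=\min\Big\{1,\ \min_{y\in S}\big[f(y)+(1-\lambda(y-x))^+\big]\Big\}.
\end{align*}

\begin{prop}\label{reg}
The functions $f_*$ and $f^*$ take values in $[0,1]$, their increments lie in $[0,\lambda]$, and $f_*(0)=0$, $f^*(M)=1$. If $y-x\ge\e M$, then $f_*(y)\ge f(x)$ and $f^*(x)\le f(y)$. Moreover, for $0<x<M$:

{\rm(i)} if $f_*(x)>0$, there is $0<y<x$ such that $\Delta_xf_*(a,b)\ge\Delta_yf(a,b)$ for all $a\le y$ and $b\le M-x$;

{\rm(ii)} if $f^*(x)<1$, there is $x<y<M$ such that $\Delta_xf^*(a,b)\le\Delta_yf(a,b)$ for all $a\le x$ and $b\le M-y$.
\end{prop}
\begin{proof}
Each bracket, as a function of $x$, has increments in $[0,\lambda]$. The assertions preceding (i) follow from this and the definitions. In (i) let $y$ attain the maximum. Then $f(y)>0$ and the subtracted term is less than $1$, so $0<y<x$. That term depends only on $x-y$. Hence
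$$f_*(x+t)-f_*(x)\ge f(y+t)-f(y)\quad\text{whenever }x+t,\,y+t\in S.$$
Take $t=b$ and $t=-a$. Part (ii) is symmetric.
\end{proof}

Our first theorem shows what can be obtained from \eqref{I} without \eqref{Sin}. Let $B(x)$ be the probability of winning which bold play guarantees to player I. Then $B\le\lV_1$, $B(0)=0$, $B(M)=1$ and
$$B(x)=\min_{1\le b\le M-x}P(x,b)B(x+b),\qquad 0<x<M.$$

\begin{thm}\label{bold}
Assume that $P$ is subfair and monotone and that $\f$ satisfies \eqref{I}. If $\e\in(0,1)$ and $M\ge225\,\e^{-8}$, then
$$\uV_2(x)\le B(y)+2\e\qquad\text{for all }x,y\in S\text{ with }y-x\ge\e M.$$
\end{thm}
\begin{proof}
First we show that
\begin{equation}\label{small}
g(a,1)\ge4\e^{-4}\f(a),\qquad 1\le a<M/2.
\end{equation}
Let $j=\lfloor(M-1)/a\rfloor\ge2$. Since $(j+1)a\ge M$, we have $ja\ge2M/3$. By \eqref{I} and subfairness,
$$(1-\f(a))^j\ge1-\f(ja)\ge1/M.$$
For $t=\f(a)/(1-\f(a))$ this gives $1+jt/2\le(1+t)^{j/2}\le\sqrt M$, so $t\le3a/\sqrt M$. Therefore $g(a,1)=a(1-\f(a))-\f(a)\ge(\sqrt M/3-1)\f(a)$, which implies \eqref{small}.

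Let $f$ be equal to $B$ on $[M/2,M]$ and to zero elsewhere. Put $W=f^*$ and $U=W-\e\Phi+2\e$. Then $U(0)\ge0$, $U(M)\ge1$ and $U\le W+2\e$. By Propositions \ref{ver} and \ref{reg}, it suffices to find at each $0<x<M$ a nonzero weight vector $\nu$ with at most two atoms such that
\begin{equation}\label{goal}
\Delta_xW(a,\nu)\le\e\Delta_x\Phi(a,\nu),\qquad 1\le a\le x.
\end{equation}
If $W(x)=1$, any stake will do. Otherwise take $y$ from Proposition \ref{reg}(ii), and choose $b\le M-y$ with $B(y)=P(y,b)B(y+b)$. Let $\nu$ give weight $1$ to the stake $b$ and weight $\kappa=\e^2b/2$ to the stake $1$; if $b=1$, the weights are added.

If $a\ge M/2$, then $y>M/2$ and $y-a<M/2$. By monotonicity,
$$\Delta_xW(a,b)\le\Delta_yf(a,b)=P(a,b)B(y+b)-B(y)\le0.$$
Hence $\Delta_xW(a,\nu)\le\kappa\lambda=\e b/(2M)\le\e ab/M^2$. If $a<M/2$, then $P(a,b)\le\f(a)$ and \eqref{small} give
$$\Delta_xW(a,\nu)\le\lambda\f(a)(b+\kappa)\le\frac{2b\f(a)}{\e M}\le\frac{\e\kappa\,g(a,1)}{M}.$$
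In both cases \eqref{goal} follows from \eqref{Phi}.
\end{proof}

Now we drop \eqref{I}. Choose one of the four cases of \eqref{table}, that is, a player and a class of functions $P$, and let $\Theta$ be the corresponding entry. We denote the stake of the chosen player by $c$ and that of his opponent by $d$. So $(a,b)=(c,d)$ for player I, and $(a,b)=(d,c)$ for player II. Square brackets list arguments in the order $c,d$; for instance, $\Delta_xf[c,d]=\Delta_xf(a,b)$. The following key inequality is proved in Section 3.

\begin{prop}\label{sparse}
There is an absolute constant $C$ with the following property. Let $\e\in(0,1)$ and $k\ge C\e^{-4}\Theta$, and let $W\colon S\to\R$ have increments in $[0,1/(\e M)]$. For every $0<x<M$ and every mixed action $\mu$ of the chosen player, there is a nonzero weight vector $\mu'\ge0$ on at most $k$ of his admissible stakes such that
$$\big|\Delta_xW[\mu',d]-\Delta_xW[\mu,d]\big|\le\e\,\Delta_x\Phi[\mu',d]\qquad\text{for all admissible }d.$$
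\end{prop}

\begin{thm}\label{upper}
In each case of \eqref{table}, let $\e\in(0,1)$ and $k\ge C\e^{-4}\Theta$. Then for all $x,y\in S$ with $y-x\ge\e M$,
$$\lV_k(y)\ge V(x)-2\e\ \text{ (player I)},\qquad \uV_k(x)\le V(y)+2\e\ \text{ (player II)}.$$
These bounds are guaranteed by stationary strategies.
\end{thm}
\begin{proof}
For player I put $W=V_*$. At each $0<x<M$ there is a mixed action $\mu$ with $\Delta_xW(\mu,b)\ge0$ for all $b$. Indeed, if $W(x)=0$, any action has this property. Otherwise take $y$ from Proposition \ref{reg}(i) and an optimal action in the matrix game $\Delta_yV$.

Apply Proposition \ref{sparse} and normalize $\mu'$. The function $U=W+\e\Phi-2\e$ then satisfies $\Delta_xU(\mu',b)\ge0$ for all $b$. Since $U(0)=0$ and $U(M)\le1$, Proposition \ref{ver} gives $\lV_k\ge U\ge V_*-2\e$. The claim now follows from Proposition \ref{reg}.

For player II argue in the same way with $W=V^*$, $U=W-\e\Phi+2\e$ and Proposition \ref{reg}(ii).
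\end{proof}

The next theorem, proved in Section 4, shows that none of the four orders can be lowered. It does so in the strongest form permitted by \eqref{chain}.

\begin{thm}\label{lower}
In each case of \eqref{table}, let $k=k(M)\in\N$ satisfy $k=o(\Theta)$ as $M\to\infty$. Then there are functions $P=P_M$ in the given class which satisfy \eqref{Sin} and for which
\begin{align*}
V(x)&=x/M-o(1),&\lV_k(x)&=o(1)&&\text{(player I)},\\
V(x)&=o(1),&\uV_k(x)&=x/M-o(1)&&\text{(player II)},
\end{align*}
uniformly in $x\le(1-\delta)M$, for every fixed $\delta>0$.
\end{thm}

The three theorems together give the following.

\begin{cor}
In each case of \eqref{table}, let $\ell$ be the average loss of the chosen player and let $k=k(M)\in\N$. Then
$$\lim_{M\to\infty}\ \sup_P\,\ell(P,k)=\begin{cases}0,&\text{if }k/\Theta\to\infty,\\ 1/2,&\text{if }k/\Theta\to0.\end{cases}$$
The supremum may be taken over the whole class or only over the solutions of \eqref{Sin} in it. On the other hand, if $P$ is subfair and monotone and $\f$ satisfies \eqref{I}, then $\ell_{\rm I}(P,1)+\ell_{\rm II}(P,2)=O(M^{-1/8})$, and the bound for player I is achieved by bold play.
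\end{cor}
\begin{proof}
Let $m=\lceil\e M\rceil$. If $F,G\colon S\to[0,1]$ satisfy $G(x)\le F(x+m)+2\e$ for $x\le M-m$, then summation gives
$$\frac1M\sum_{x\in S}(G(x)-F(x))\le3\e+\frac1M.$$
Apply this to Theorem \ref{upper} with $\e=(C\Theta/k)^{1/4}$, and to Theorem \ref{bold} with $\e=(225/M)^{1/8}$. This proves the upper bounds. If $k=o(\Theta)$, Theorem \ref{lower} shows that the lower limit is at least $(1-\delta)^2/2$ for every $\delta\in(0,1)$.
\end{proof}

\section{Inequalities}

Here we prove Proposition \ref{sparse}. The state $x$ and the case of \eqref{table} are fixed, and all stakes are admissible at $x$. For functions of the stake $c$ we write $\ip wf=\sum_cw(c)f(c)$. Put
$$Z_d(c)=1+\frac{Mg(a,b)}{ab}.$$
Since $0\le g(a,b)\le a$, we have
\begin{equation}\label{Z1}
1\le Z_d(c)\le2M/b.
\end{equation}

Monotonicity will be used only through the next inequality. Let $c,c'\in(T/2,T]$ be such that $P[c',d]\le P[c,d]$. Then
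\begin{equation}\label{Z2}
Z_d(c)\le2Z_d(c')+\frac{2M|c-c'|}{T^{3/2}d^{1/2}}.
\end{equation}
To see this, let $h(a,b)=a/(a+b)-P(a,b)\ge0$. Then
$$Z_d(c)-1=M\Big(\frac1c+\frac1d\Big)h[c,d],\qquad
h[c,d]\le h[c',d]+\frac{d\,|c-c'|}{(c+d)(c'+d)}.$$
Since $1/c\le2/c'$, it follows that
$$Z_d(c)-1\le2(Z_d(c')-1)+\frac{M|c-c'|}{c(c'+d)}.$$
Finally, $c>T/2$ and $c'+d\ge2\sqrt{c'd}\ge\sqrt{Td}$, which gives \eqref{Z2}.

We now show that in any large support, half of the stakes contribute little to every sum $\ip w{Z_d}$ with large $d$.

\begin{prop}\label{light}
There is an absolute constant $C_1$ with the following property. If $w\ge0$ has $N\ge C_1\Theta$ nonzero entries, then its support contains a set $E$ with $|E|\ge N/2$ such that
\begin{equation}\label{sens}
w(c)Z_d(c)\ln\frac{512d}N\le C_1\frac\Theta N\ip w{Z_d},\qquad c\in E,\ d>\frac N{256}.
\end{equation}
\end{prop}
\begin{proof}
Since $C_1\Theta\le N<M$, we can make $N$ and $M$ as large as needed by increasing $C_1$. Normalize $w$ so that $\sum_cw(c)=1$; then $\ip w{Z_d}\ge1$. Let $E_0$ be the set of those $c$ in the support for which $c>N/8$ and $w(c)\le8/N$. Then $|E_0|\ge3N/4$.

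In the second row of \eqref{table} we take $E=E_0$ and use \eqref{Z1}. For player I we have $b=d$, so $w(c)Z_d(c)\le16M/(Nd)$. As $\ln t\le t$, the left-hand side of \eqref{sens} is $O(M/N^2)$. For player II we have $b=c>N/8$, and the left-hand side is $O(M\ln M/N^2)$. In both cases it is $O(\Theta^2/N^2)$, hence $O(\Theta/N)$.

Now let $P$ be monotone and $\Theta=M^{1/3}$. For integers $j\ge0$ put
$$d_j=2^jN/256,\qquad r_j=2^{-j/6}M^{1/3}/N.$$
We consider only those $j$ for which $d_j<M$. For them $2^j\le M$, so $r_j\ge M^{1/6}/N$. Call $c\in E_0$ \emph{$j$-heavy} if
\begin{equation}\label{heavy}
w(c)Z_d(c)>r_j\ip w{Z_d}\qquad\text{for some }d>d_j.
\end{equation}

We fix $j$ and count the $j$-heavy stakes. By \eqref{Z1}, such a stake has $w(c)>1/(2M^2)$. Hence $w(c)\in(\omega/2,\omega]$ and $c\in(T/2,T]$, where $\omega$ and $T$ are integer powers of two with
$$1/(2M^2)<\omega<16/N,\qquad N/8<T<2M.$$
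There are $O(\ln^2M)$ such pairs $(\omega,T)$. For each pair, cut $(T/2,T]$ into the least possible number of intervals of length at most
$$t=\frac{r_jT^{3/2}d_j^{1/2}}{4M\omega}.$$
A \emph{cell} consists of the stakes in one such interval whose weights lie in $(\omega/2,\omega]$. Each pair gives at most $1+2M\omega/(r_jT^{1/2}d_j^{1/2})$ cells. Summing the geometric series in $\omega$ and $T$, we find that the number of cells is
$$O\Big(\ln^2M+\frac{2^{-j/2}M}{r_jN^2}\Big).$$

Consider a cell which contains a $j$-heavy stake. Let $c$ be the largest such stake for player I, and the smallest for player II. Take $d$ as in \eqref{heavy}. Every $j$-heavy $c'$ in the cell satisfies $P[c',d]\le P[c,d]$. Thus, by \eqref{Z2},
$$w(c')Z_d(c')\ge\frac\omega2Z_d(c')\ge\frac14\Big(\omega Z_d(c)-\frac{r_j}2\Big)\ge\frac{r_j}8\ip w{Z_d}.$$
Summing over $c'$ shows that the cell contains at most $8/r_j$ stakes which are $j$-heavy. So the number of $j$-heavy stakes is
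$$O\Big(\frac{\ln^2M}{r_j}+\frac{2^{-j/2}M}{r_j^2N^2}\Big)=O\big(NM^{-1/6}\ln^2M+2^{-j/6}M^{1/3}\big).$$
The sum of these bounds over $j$ is $O(NM^{-1/6}\ln^3M+M^{1/3})$. This is at most $N/4$ if $C_1$ is large.

Let $E$ consist of the stakes in $E_0$ which are not $j$-heavy for any $j$. Given $d>N/256$, choose $j$ with $d_j<d\le2d_j$. Then $\ln(512d/N)\le j+2$. Since the sequence $(j+2)2^{-j/6}$ is bounded, \eqref{sens} follows.
\end{proof}

We need the following result. In \cite{LM} the coordinates in question are only required to be within an arbitrarily small distance of $\pm1$. The form below, with starting point zero, follows by compactness.

\begin{thm}[S. Lovett and R. Meka \cite{LM}, Theorem 4]\label{LM}
Let $v_1,\dots,v_p\in\R^n$, and let $\gamma_1,\dots,\gamma_p\ge0$ satisfy $\sum_i\exp(-\gamma_i^2/16)\le n/16$. Then there is $\xi\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$ such that $|\ip\xi{v_i}|\le\gamma_i\|v_i\|_2$ for all $i$.
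\end{thm}

\begin{proof}[Proof of Proposition \ref{sparse}]
We first split the drift of $W$ into a part of small rank and a part dominated by $Z_d$. With $\lambda=1/(\e M)$, write
$$W(x)-W(x-a)=\lambda a\alpha_a,\qquad W(x+b)-W(x)=\lambda b\beta_b,$$
where $\alpha_a,\beta_b\in[0,1]$. Substituting $P=(a-g)/(a+b)$, we get
\begin{equation}\label{split}
\frac M{\lambda cd}\,\Delta_xW[c,d]=(\beta_b-\alpha_a)\frac M{c+d}-\frac{a\alpha_a+b\beta_b}{a+b}\,(Z_d(c)-1).
\end{equation}
Let $s=\lceil\log_2M\rceil$. For $T\in\{1,2,4,\dots,2^s\}$ and $c\in(T/2,T]$ put
$$p_d(c)=M\sum_{i=0}^{s-1}\frac{(T-c)^i}{(T+d)^{i+1}}.$$
Then
$$\frac M{c+d}-p_d(c)=\frac M{c+d}\Big(\frac{T-c}{T+d}\Big)^s\in[0,1].$$
Therefore the right-hand side of \eqref{split} equals
$$(\beta_b-\alpha_a)p_d(c)+Y_d(c),\qquad\text{where }|Y_d(c)|\le Z_d(c).$$
The first summand, as a function of $c$, lies in a linear space $\mathcal V$ which does not depend on $d$ and has dimension at most $2s(s+1)$. Namely, $\mathcal V$ is spanned by the functions which are polynomials of degree less than $s$ on each interval $(T/2,T]$, and by their products with $\alpha_c$ (player I) or $\beta_c$ (player II).

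Next we describe one reduction step. Let $w\ge0$ have $N>k$ nonzero entries. If $C$ is large, then $N\ge C_1\Theta$, $N\ge256$ and $2s(s+1)\le N/64$. Take $E$ from Proposition \ref{light}. We apply Theorem \ref{LM} in $\R^E$ to the vectors $(w(c)f(c))_{c\in E}$, with the following functions $f$ and thresholds $\gamma$:
\begin{itemize}
\item a basis of $\mathcal V$, with $\gamma=0$;
\item $Y_d$ and $Z_d$ for $d\le N/256$, with $\gamma=0$;
\item $Y_d$ and $Z_d$ for $d>N/256$, with $\gamma^2=32\ln(512d/N)$.
\end{itemize}
The hypothesis holds, because the sum in question is at most
$$\frac N{64}+\frac N{128}+2\sum_{d>N/256}\Big(\frac N{512d}\Big)^2\le\frac N{64}+\frac N{128}+\frac N{256}<\frac{|E|}{16}.$$
Replacing $\xi$ by $-\xi$ if necessary, we may assume that at least $N/8$ of its coordinates equal $-1$. Put $\tilde w=(1+\xi)w$ on $E$ and $\tilde w=w$ elsewhere. Then $\tilde w\ge0$ has at most $7N/8$ nonzero entries, and $\tilde w-w$ is orthogonal to $\mathcal V$. Moreover,
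$$\sum_{c\in E}w(c)^2Y_d(c)^2\le\sum_{c\in E}w(c)^2Z_d(c)^2\le\ip w{Z_d}\max_{c\in E}w(c)Z_d(c).$$
Together with \eqref{sens}, this gives for every $d$
\begin{equation}\label{step}
|\ip{\tilde w-w}{Y_d}|,\ |\ip{\tilde w-w}{Z_d}|\le\sqrt{32C_1\Theta/N}\;\ip w{Z_d}.
\end{equation}

Start from $w_0(c)=c\mu(c)$ and repeat this step until we reach a vector $w'$ with at most $k$ nonzero entries. The successive values of $N$ exceed $k$ and decrease geometrically. Hence the square roots in \eqref{step} have sum $O(\sqrt{\Theta/k})$, which is at most $\e^2/4$ if $C$ is large. It follows that $\ip w{Z_d}$ stays between $\frac12\ip{w_0}{Z_d}$ and $2\ip{w_0}{Z_d}$ throughout. In particular $w'\ne0$, and
$$|\ip{w'-w_0}{Y_d}|\le\frac{\e^2}2\ip{w_0}{Z_d}\le\e^2\ip{w'}{Z_d}.$$
Put $\mu'(c)=w'(c)/c$. Since $w'-w_0$ is orthogonal to $\mathcal V$, formulas \eqref{split} and \eqref{Phi} yield
\begin{align*}
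\big|\Delta_xW[\mu',d]-\Delta_xW[\mu,d]\big|&=\frac{\lambda d}M|\ip{w'-w_0}{Y_d}|\\
&\le\frac\e{M^2}\sum_c\mu'(c)\,cd\,Z_d(c)\le\e\,\Delta_x\Phi[\mu',d].\qedhere
\end{align*}
\end{proof}

\section{Examples and final remarks}

The three examples below prove Theorem \ref{lower}. In each of them we estimate the values by comparing the expected loss $g(a,b)$ with $ab$, the variance of a fair stage.

\begin{prop}\label{comp}
Let $P$ be subfair, let $m<M$ be a positive integer and let $L>0$.

{\rm(i)} Assume that for every $w\ge0$ on $\{1,\dots,M-m\}$ with at most $k$ nonzero entries there is $b\in\{1,\dots,m\}$ with $\sum_aw(a)(Lg(a,b)-ab)\ge0$. Then
$$\lV_k(x)\le\frac{L+m}{M-x},\qquad x<M.$$

{\rm(ii)} Assume that $L>M$, and that for every $A\subset\{1,\dots,M-m\}$ with $|A|\le k$ there is a nonzero $w\ge0$ on $\{1,\dots,m\}$ with $\sum_aw(a)(ab-Lg(a,b))\ge0$ for all $b\in A$. Then
$$\uV_k(x)\ge\frac{x-m}M-\frac ML.$$

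For $k=M$ both conclusions are bounds for $V$.
\end{prop}
\begin{proof}
For $K>M$ let $F_K(x)=1/(K-x)$. With $z=K-x$, a direct computation gives
\begin{equation}\label{mob}
\Delta_xF_K(a,b)=\frac{ab-zg(a,b)}{z(z-b)(z+a)}.
\end{equation}

For (i) take $K=M+L$ and $f=\min\{1,(L+m)F_K\}$, and let $\mu$ be $k$-sparse. If $x\ge M-m$, then $f(x)=1$, so every reply has nonpositive drift. Otherwise apply the assumption to $w(a)=\mu(a)/(z+a)$. The resulting $b$ is admissible and $z\ge L$, so \eqref{mob} gives $\Delta_xf(\mu,b)\le0$. By Proposition \ref{ver}(ii), $\lV_k\le f$.

For (ii) take $K=L$ and
$$f(x)=\frac{(F_L(x)-F_L(m))^+}{F_L(M)-F_L(m)}=\frac{(x-m)^+}{M-m}\cdot\frac{L-M}{L-x}\ge\frac{x-m}M-\frac ML.$$
Let $\nu$ be $k$-sparse. If $x\le m$, then $f(x)=0$, so every reply has nonnegative drift. Otherwise let $A$ be the support of $\nu$, and take $\mu(a)$ proportional to $w(a)(z+a)$. Since $z\le L$, \eqref{mob} gives $\Delta_xf(\mu,\nu)\ge0$. Proposition \ref{ver}(i) applies.
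\end{proof}

In the first example the stakes of player I count only up to $n$. Apart from this, the odds are fair unless the pot has one particular size.

\begin{ex}[monotone $P$, both players]
Let $n\in\N$ with $3n<M$, and put $\bar a=\min\{a,n\}$. Let $R(3n+1)=3n+2$ and $R(t)=t$ for all other $t\in\N$. Define
$$P(a,b)=\frac{\bar a}{R(\bar a+b)},\qquad a,b\in\N.$$
This function is subfair and nonincreasing in $b$. We claim that
\begin{equation}\label{key}
\frac a{a+b}\le\frac{a+s}{R(a+s+b)},\qquad 1\le a\le n,\ b,s\in\N.
\end{equation}
Indeed, $(a+b)(a+s)=a(a+s+b)+bs$, and if $a+s+b=3n+1$, then $bs\ge b+s-1\ge a$.

Taking $s=1$ in \eqref{key}, we see that $P$ is nondecreasing in $a$. To check \eqref{Sin}, put $y=\bar x+a$. Then $P(x+a,b)=P(y,b)$, so \eqref{Sin} reads $P(y,b)\le R(y)/R(y+b)$. This is an equality for $y\le n$. For $y>n$, \eqref{key} gives
$$P(y,b)\le\frac n{n+b}\le\frac y{R(y+b)}\le\frac{R(y)}{R(y+b)}.$$

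If $a\le n$, then $g(a,b)=a/(3n+2)$ when $a+b=3n+1$, and $g(a,b)=0$ otherwise. If $a>n$ and $b\ge n$, then
$$g(a,b)\ge\frac{b(a-n)}{n+b}\ge\frac{a-n}2\ge\frac a{2n+2}.$$
Hence
$$g(a,3n+1-\bar a)\ge\frac a{5n}\qquad\text{for every }a\in\N.$$

Let $w\ge0$ have at most $k$ nonzero entries, and group its support by the value of $\bar a$. One group carries at least the fraction $1/\min\{k,n\}$ of $\sum_aaw(a)$. Take $b=3n+1-\bar a$ for this group. Then Proposition \ref{comp}(i) applies with $m=3n$ and $L=15n^2\min\{k,n\}$. Using it for the given $k$ and for $k=M$, we obtain
\begin{equation}\label{e1}
\lV_k(x)\le\frac{18n^2k}{M-x},\qquad V(x)\le\frac{18n^3}{M-x}.
\end{equation}

Now let $w(a)=1/a$ for $a\le n$. Then $\sum_aw(a)ab=nb$. The sum $\sum_aw(a)g(a,b)$ equals $1/(3n+2)$ for $2n<b\le3n$ and vanishes for other $b$. Proposition \ref{comp}(ii) with $m=n$, $L=6n^3$ and $k=M$ gives
\begin{equation}\label{e2}
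V(x)\ge\frac{x-n}M-\frac M{6n^3},\qquad\text{provided that }6n^3>M.
\end{equation}
Finally, if $|A|<n$, there is $a\le n$ with $3n+1-a\notin A$, and then $g(a,\cdot)$ vanishes on $A$. Letting $L\to\infty$ in Proposition \ref{comp}(ii), we get
\begin{equation}\label{e3}
\uV_k(x)\ge\frac{x-n}M,\qquad\text{provided that }k<n.
\end{equation}

Let $k=o(M^{1/3})$. For player I take $n=\lceil(M^2/k)^{1/5}\rceil$. Then $n=o(M)$, $n^3/M\to\infty$ and $n^2k=o(M)$, so \eqref{e1} and \eqref{e2} give the assertion of Theorem \ref{lower}. For player II take $n=k+1$ and use \eqref{e1} and \eqref{e3}.
\end{ex}

For the remaining cases, choose a set $D\subset\N$ and let player II win whenever the pot belongs to $D$:
$$P_D(a,b)=\begin{cases}0,&a+b\in D,\\ a/(a+b),&a+b\notin D.\end{cases}$$
Then $g(a,b)=a$ if $a+b\in D$, and $g(a,b)=0$ otherwise. Every $P_D$ satisfies \eqref{Sin}. Indeed, if $x+a+b\in D$, the left-hand side vanishes. Otherwise it is at most $x/(x+a+b)$, which is the right-hand side.

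\begin{ex}[arbitrary subfair $P$, player I]
Let $k=o(\sqrt M)$ and $n=\lceil(M^2/k)^{1/3}\rceil$. Then $nk=o(M)$ and $n^2/M\to\infty$. Let $D$ consist of the multiples of $2n$.

Given $w\ge0$ with at most $k$ nonzero entries, choose $a$ maximizing $aw(a)$, and then $b\le2n$ with $a+b\in D$. Proposition \ref{comp}(i) with $m=2n$ and $L=2nk$ gives
$$\lV_k(x)\le\frac{4nk}{M-x}.$$
For $w(a)=1/a$ on $\{1,\dots,n\}$, the sum $\sum_aw(a)g(a,b)$ is at most $1$, and it vanishes if $b<n$. Proposition \ref{comp}(ii) with $m=n$, $L=n^2$ and $k=M$ gives
$$V(x)\ge\frac{x-n}M-\frac M{n^2}.$$
These are the required estimates.
\end{ex}

\begin{ex}[arbitrary subfair $P$, player II]
Let $k=o(\sqrt{M\ln M})$. Put
$$s=\lceil16\ln M\rceil,\qquad r=\lceil k^{1/2}M^{1/4}(\ln M)^{-3/4}\rceil,$$
$$q=rs,\qquad h=\lfloor k/r\rfloor,\qquad J=\lceil M^{1/4}\rceil.$$
Then $r^2s=o(M)$, $h=o(\ln M)$ and $Jq=o(M)$. Let $D_0$ be the set of positive integers whose residue modulo $q$ lies in $\{0,\dots,s-1\}$. Form $D$ by keeping each element of $D_0$ independently with probability $1/2$. With probability tending to one, the following two properties hold.

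(a) \emph{For every $a\le M$, the interval $(a,a+q]$ contains at least $s/4$ elements of $D$.} This interval contains exactly $s$ elements of $D_0$. By Hoeffding's inequality, the property fails for a given $a$ with probability at most $e^{-s/8}\le M^{-2}$.

(b) \emph{For every $H\subset\{1,\dots,2M\}$ with $|H|\le h$ there is $0\le j<J$ such that $H+jq$ is disjoint from $D$.} We may assume that $H$ is nonempty. Each of the $J$ translates meets at most $h^2$ of them, itself included. So at least $J/h^2$ of them are pairwise disjoint. These avoid $D$ independently, each with probability at least $2^{-h}$. Thus a given $H$ fails with probability at most
$$\exp(-2^{-h}J/h^2)=\exp(-M^{1/4-o(1)}).$$
The number of sets $H$ is at most $(2M+1)^h=\exp(o(\ln^2M))$, so the union bound applies.

Fix $D$ with both properties. By (a), for every $a\le M$ we have
$$\sum_{b=1}^qg(a,b)\ge\frac{as}4,\qquad\text{while}\qquad\sum_{b=1}^qab\le aq^2.$$
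Averaging over $b$ verifies the assumption of Proposition \ref{comp}(i) with $m=q$, $L=4r^2s$ and $k=M$. Therefore
$$V(x)\le\frac{5r^2s}{M-x}.$$

Next, let $A\subset\{1,\dots,M\}$ with $|A|\le k$. The mean of $|(a_0+A)\cap D_0|$ over $a_0\in\{1,\dots,q\}$ is $|A|/r$. So for some $a_0$ the set $H=(a_0+A)\cap D_0$ has at most $h$ elements. Take $j$ from (b) and put $a=a_0+jq\le Jq$. By periodicity $(a+A)\cap D_0=H+jq$, and this set avoids $D$. Hence $g(a,\cdot)$ vanishes on $A$. Proposition \ref{comp}(ii) with $L\to\infty$ gives
$$\uV_k(x)\ge\frac{x-Jq}M.$$
This completes the proof of Theorem \ref{lower}.
\end{ex}

Example 1 shows that \eqref{I} cannot be omitted from \cite[Corollary 1]{F}, even in an approximate sense. Its win probability is subfair and monotone, and it satisfies \eqref{Sin}, so timid play is a best reply to bold play. Take the parameters chosen there for player I, with $x=\lfloor M/2\rfloor$. The value tends to $1/2$, whereas every strategy with $o(M^{1/3})$ stakes per stage guarantees only $o(1)$. In a profile where neither player can gain more than $\eta$ by deviating, the strategy of player I guarantees at least $V(x)-2\eta$. Hence, for any fixed $\eta<1/4$ and large $M$, no such strategy is part of an $\eta$-equilibrium.

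The lower bounds hold at each fortune between $\delta M$ and $(1-\delta)M$. The upper bounds use a reserve of $\e M$ units, and so they control the loss for most initial fortunes. We do not know whether Theorem \ref{upper} remains true with $y=x$. We also make no claim that the factor $\e^{-4}$ or the rate $M^{-1/8}$ is best possible.

\end{document}
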